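# Distributionally Robust Submodular Maximization Without the Variance Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization (DRO) over a $\chi^2$ ball is a tractable form of variance regularization for stochastic submodular functions. Staib, Wilder and Jegelka solve it by Momentum Frank–Wolfe (MFW), without smoothing the objective. They prove that $O(\epsilon^{-3})$ iterations reach $(1-1/e)\mathrm{OPT}-\epsilon$ if the sample variance stays high. We show what dropping this hypothesis costs. Let $\nu\approx2\rho$ be the number of samples that a ball of radius $\rho$ can discard. MFW can need $\epsilon^{-3(\nu-1)/2+o(1)}$ iterations, even with exact gradients and no ties after initialization. When $\rho$ grows, inverse-polynomial accuracy can take a number of iterations exponential in a power of the ground set size. Conversely, $\epsilon^{-O(\nu+1)}$ iterations always suffice. The worst-case exponent of MFW is therefore linear in the radius.

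## 1 Introduction

In influence maximization, facility location and related problems, the objective is the expectation of a random submodular function, and often only samples $f_1,\dots,f_n$ are available. Maximizing their average ignores the variance of the resulting estimate. DRO accounts for it by letting an adversary reweight the samples within a $\chi^2$ ball [Namkoong and Duchi, 2017].

Staib, Wilder and Jegelka [2018] brought this approach to submodular maximization. The robust objective is a pointwise minimum, so one would expect a Frank–Wolfe method to need smoothing. They show that the objective is already smooth wherever the sample variance is high, and that unsmoothed MFW then has error $O(T^{-1/3})$ after $T$ iterations. This is faster than earlier methods, and MFW also performs best in their experiments.

The hypothesis, however, concerns the path that the algorithm takes. That path starts at a point of zero variance, and the objective rewards keeping the variance low. Can the hypothesis be removed? There are reasons to hope so: the ball is curved, it can discard only a few samples, and momentum averages out oscillating gradients.

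In this work, **1.** we show that it cannot be removed. The error of MFW can be as large as $T^{-2/(3(\nu-1))}$, up to logarithmic factors, where $\nu$ is the number of samples the adversary can discard. **2.** We show that neither tie-breaking nor the choice of a regular momentum schedule explains this, and that MFW is not a polynomial-time algorithm when the radius is part of the input. **3.** We prove a convergence bound for MFW with no variance assumption. Its exponent matches the lower bound up to a constant factor.

**Related Work.** Chen et al. [2017] and Wilder [2018] give polynomial-time algorithms for robust submodular maximization over distributions on sets. They use online learning and randomized smoothing, respectively. MFW is due to Mokhtari et al. [2018], who analyze it for smooth objectives. To our knowledge, the conditional bound of Staib et al. [2018] is the only previous guarantee for unsmoothed MFW on the $\chi^2$ problem. Without momentum, Frank–Wolfe can fail on nonsmooth functions [Nesterov, 2018] and with noisy gradients [Hassani et al., 2017].

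The closest lower bounds concern fictitious play, which MFW resembles because each player responds to an average of the other's past actions. Daskalakis and Pan [2014] obtain a gap of $\Omega(t^{-1/m})$ in $m\times m$ games by nesting slow runs inside one another. They need adversarial tie-breaking, and the same games converge quickly under a lexicographic rule [Abernethy et al., 2021]. Wang [2025] gives a tie-free $\Omega(t^{-1/3})$ example, and Abernethy et al. [2026] obtain arbitrarily slow polynomial rates. We borrow the idea of nesting, and our upper bound follows the inductive plan of Robinson [1951].

These results do not apply directly. Our adversary moves in a curved set, and our exponent depends on its radius instead of its dimension. MFW also discounts the past at a varying rate, and our error must be a shortfall below the factor $1-1/e$. For this last point we adapt the familiar tight example for greedy [Nemhauser et al., 1978]. Bolte et al. [2022] use interpolation of a different kind to build Frank–Wolfe counterexamples.

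## 2 Distributional Robustness and Momentum Frank–Wolfe

### 2.1 The robust problem

Let $f_1,\dots,f_n:2^V\to\mathbb R_+$ be monotone and submodular, with $f_i(\emptyset)=0$ and $f_i(\{j\})\le b$. Feasible sets have at most $k$ elements, and $\mathcal X$ is the convex hull of their indicator vectors. Let $F_i$ be the multilinear extension of $f_i$, and write $F=(F_1,\dots,F_n)$.

**Definition 2.1.** For $\rho>0$, let
$$
\mathcal P=\{p\in\Delta_n:\tfrac12\|np-\mathbf 1\|_2^2\le\rho\},\qquad h(z)=\min_{p\in\mathcal P}\langle p,z\rangle,\qquad G(x)=h(F(x)).
$$
OPT is the maximum of $h\big((\mathbb E_{S\sim\mathcal D}f_i(S))_i\big)$ over distributions $\mathcal D$ on feasible sets.

This is the largest of the natural benchmarks. Our lower bound compares against a single set, so it holds for the smaller benchmarks too.

### 2.2 The algorithm

> **Algorithm 1 (MFW).** Set $x^0=d^0=0$. For $t=1,\dots,T$:
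> 1. Choose $p^t\in\arg\min_{p\in\mathcal P}\langle p,F(x^{t-1})\rangle$.
> 2. Set $d^t=(1-\beta_t)d^{t-1}+\beta_t\tilde g^t$.
> 3. Choose $v^t\in\arg\max_{v\in\mathcal X}\langle d^t,v\rangle$.
> 4. Set $x^t=x^{t-1}+v^t/T$.

With *exact gradients*, $\tilde g^t$ equals $g^t=\sum_ip_i^t\nabla F_i(x^{t-1})$. With a *minibatch*, it is the average of $np_i^t\nabla F_i(x^{t-1})$ over uniformly drawn indices $i$. The factor $n$ does not affect the iterates. Since $F(0)=0$, every $p$ is a minimizer at $t=1$. We take $p^1$ uniform, as the exact oracle of Staib et al. does. Throughout, $\Pi_t=\prod_{s\le t}(1-\beta_s)$.

**Definition 2.2.** A momentum schedule is *regular* if it is nonincreasing, $1/(t+1)\le\beta_t<1$, and $\beta_t\le2\beta_{2t}$.

Examples are constant momentum, uniform averaging $\beta_t=1/(t+1)$, and the *standard schedule* $\beta_t=4/(t+8)^{2/3}$ of Mokhtari et al. [2018].

### 2.3 Discarded samples

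Our bounds use two parameters:
$$
\nu=\left\lfloor\frac{2\rho n}{n+2\rho}\right\rfloor,\qquad \kappa=\left\lceil1+\sqrt{2\rho}\right\rceil .
$$

**Fact 2.1.** *Every $p\in\mathcal P$ has at most $\nu$ zero entries, and $np_i\le\kappa$ for all $i$.*

Indeed, $j$ zero entries force $\|np-\mathbf 1\|_2^2\ge j+j^2/(n-j)$, which is at most $2\rho$ exactly when $j\le\nu$. If $n\ge2\rho$, then $\lfloor\rho\rfloor\le\nu<2\rho$.

The *high sample variance condition* of Staib et al. requires the variance of $F_1(x),\dots,F_n(x)$ to be at least $2\rho f_{\max}^2/n$, where $f_{\max}$ bounds the function values. Without it, we still have a local form of smoothness (Appendix A).

**Lemma 2.1.** *Let $p$ and $p'$ minimize $\langle\cdot,U\rangle$ and $\langle\cdot,U'\rangle$ over $\mathcal P$. If $p_i>0$ for some $i$ with $U_i-\min_jU_j\ge R>0$, then $\|p'-p\|_1\le2\kappa\|U'-U\|_\infty/R$.*

## 3 Convergence Without the Variance Condition

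Our main result is the following lower bound.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\rho\ge3$, $n\ge2\rho$, $m=\nu-1$ and $L=\lceil\log_2(nT)\rceil$. Fix a regular schedule with $\beta_T\le1/(Cm^4L^4)$, and put*
$$
\delta=\frac{\beta_T^{1/m}}{C\,n\,m^3L^2}.
$$
*There is an instance with constraint $|S|\le k$, values in $[0,2]$, $kb\le4$ and $|V|\le Cm^2L^6/\delta$, on which MFW with exact gradients satisfies*
$$
G(x^T)\le(1-1/e)\mathrm{OPT}-\delta .
$$
*Every $v^t$, and every $p^t$ with $t\ge2$, is the unique optimizer of its subproblem. The same bound holds for the robust value of every distribution on feasible sets with marginals $x^T$.*

In particular, swap rounding does not recover the loss. All choices are strict, so minibatch MFW follows the same path with probability tending to one as the batch size grows. The proof has three parts.

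**Hiding surplus.** All but $\nu$ of the samples have the same value, and we call them the *bulk*. When another sample runs ahead of the bulk, the adversary discards it, so its surplus is worthless. The vector $d^t$ still remembers that sample's earlier weight. MFW can therefore be led to give up some bulk value in return for surplus.

To repeat this trade, we must move the surplus elsewhere so that the sample regains weight. We arrange $m$ samples like the digits of a counter, each clearing surplus from the one before. With base $K\approx\beta_T^{-1/m}$, the counter spans the memory $1/\beta_T$ of the algorithm, and the trade recurs roughly every $K$ steps (Appendix B).

**Falling below $1-1/e$.** We realize these trades as decoy items in an instance where selecting only decoys would already give about $(1-1/e)\mathrm{OPT}$. The trades then cause a shortfall below that value (Appendix C.1).

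**Removing ties.** The run so far has many ties. We duplicate the decoys so that each binary digit of $t$ is a linear function of $x^t$. A polynomial of logarithmic degree can then prescribe values and gradients separately at all $T$ iterates. This makes every choice strict while enlarging the ground set only by logarithmic factors (Appendices C.2 and C.3).

**An upper bound.** The construction uses one level of nesting per discarded sample. The next theorem, proved in Appendix D, shows that no instance can do much worse.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Consider any instance, any $\rho>0$ and any $\epsilon\in(0,1/2]$. Run MFW with the standard schedule, with exact gradients or any batch size, and with any tie-breaking. If*
$$
T\ge\big(k\log_2(2|V|)\big)^C\left(\frac{2+\rho}{\epsilon}\right)^{C(\nu+1)},
$$
*then $\mathbb E\,G(x^T)\ge(1-1/e)\mathrm{OPT}-\epsilon kb$.*

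Here OPT ranges over all distributions on feasible sets. The second factor of $1-1/e$ in Lemma 3.1 of Staib et al. is therefore not needed for MFW.

**Comparison with previous algorithms.** The method of Chen et al. [2017] makes $O(\epsilon^{-2})$ calls to a submodular maximizer, and that of Wilder [2018] uses $O(\epsilon^{-4})$ stochastic gradients. Both are polynomial in the remaining parameters. MFW improves on them under the variance condition. Theorem 3.1 shows that the worst-case comparison reverses once $\rho$ is a large enough constant.

## 4 Two Regimes

In this section MFW uses exact gradients and the standard schedule.

### 4.1 Fixed radius

Consider instances with $kb\le4$ and $|V|\le\epsilon^{-2}$. Let $T(\epsilon)$ be the least number such that every horizon $T\ge T(\epsilon)$ guarantees $(1-1/e)\mathrm{OPT}-\epsilon$ on all of them.

**Corollary 4.1.** *For fixed $\rho\ge3$ and $n\ge2\rho$, as $\epsilon\to0$,*
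$$
\epsilon^{-3(\nu-1)/2+o(1)}\le T(\epsilon)\le\epsilon^{-O(\nu)}.
$$
*In particular, $T(\epsilon)=\epsilon^{-\Theta(\rho)}$.*

For the lower bound, choose $T$ in Theorem 3.1 so that $\epsilon<\delta\le2\epsilon$. Then $|V|\le\epsilon^{-1-o(1)}$. The upper bound is Theorem 3.2.

For example, the facility location experiment of Staib et al. has $n=1000$ and $\rho=10$, so $\nu=19$. At these parameters the worst-case error decays no faster than $T^{-1/27-o(1)}$.

### 4.2 Growing radius

**Corollary 4.2.** *For every large integer $\rho$ there is an instance with $2\rho$ samples, $O(\rho^{14})$ items and values in $[0,2]$ on which MFW with $T=2^\rho$ falls short of $(1-1/e)\mathrm{OPT}$ by $\Omega(\rho^{-6})$.*

This is Theorem 3.1 with $m=\rho-1$, $L=\Theta(\rho)$ and $\beta_T^{1/m}=\Theta(1)$. It rules out any iteration bound polynomial in $n$, $|V|$, $\rho$ and $1/\epsilon$.

## 5 Conclusion

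The high sample variance condition is essential to the rate of unsmoothed MFW, though not to its convergence. Without the condition, **1.** the exponent in the iteration complexity is proportional to the number of samples the adversary can discard, and **2.** the running time is superpolynomial when that number grows.

The lower bound concerns this algorithm on worst-case instances, which depend on the horizon and the schedule. It is consistent with both the conditional theorem and the experiments of Staib et al. We leave open the exact constant in the exponent, and whether the noise of small minibatches improves the worst case.

## A Stability of the Adversary

*Proof of Lemma 2.1.* On the simplex, $\|np-\mathbf 1\|_2^2=n^2\|p\|_2^2-n$, so the ball constraint is a bound on $\|p\|_2$. The KKT conditions give $U=\theta\mathbf 1-\lambda p+\xi$, where $\lambda\ge0$, $\xi\ge0$ and $\langle\xi,p\rangle=0$. The ball constraint is tight if $\lambda>0$.

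Since $p_i>0$, we have $U_i\le\theta$. Fact 2.1 gives $\min_jU_j\ge\theta-\lambda\kappa/n$. Hence $\lambda\ge nR/\kappa>0$, and so $\|p'\|_2\le\|p\|_2$. Therefore
$$
\langle U,p'-p\rangle\ge\lambda\langle p,p-p'\rangle\ge\frac\lambda2\|p-p'\|_2^2\ge\frac R{2\kappa}\|p-p'\|_1^2 .
$$
By optimality of $p'$, the left side is at most $\langle U-U',p'-p\rangle\le\|U-U'\|_\infty\|p-p'\|_1$. ∎

## B The Surplus Game

Assume the hypotheses of Theorem 3.1, so $m\ge2$. Put $\beta=\beta_T$ and
$$
\alpha=\frac1{1000m},\quad K=\lceil\beta^{-1/m}\rceil,\quad B=C_2L^2,\quad H=C_1m^2BK,\quad \gamma=e^{H\beta},\quad J_\ell=K^{\ell-1}.
$$
The large integer constants $C_1,C_2,C$ are chosen in that order. Since $H\beta\le2C_1m^2B\sqrt\beta$ and $T+1\ge1/\beta$, a large $C$ makes both $H\beta$ and $H/T$ as small a constant as we like. In particular $\gamma\le2$.

### B.1 Rules

The game has coordinates $0,\dots,m$ and lasts $T$ steps. Step $t$ has weight $W_t=\xi_t\beta_t/\Pi_t$, where $\xi_t\in[1/e,1]$ may depend on earlier steps. Put $\Lambda_t=\sum_{s\le t}W_s$, and call $\Omega_t=\alpha\Lambda_t$ the *threshold*.

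At step $t$ we choose $q_t\in[0,1]^{m+1}$ and update the *positions* $D_t=D_{t-1}+W_tq_t$, starting from zero. We then choose a *move* $a_t=(w_t,\pi_t)$ from this list:

- the *idle* move $(0,0)$;
- the *purchases* $(e_0,1)$ and $(e_1,1)$;
- the *up transfers* $(\lambda(e_{\ell+1}-e_\ell),0)$;
- the *down transfers* $(\lambda(\gamma^{-J_\ell}e_\ell-e_{\ell+1}),0)$.

Here $1\le\ell<m$ and $\lambda\in\{1,\frac12,\dots,2^{-B}\}$. The *score* of $(w,\pi)$ at step $t$ is $\langle w,D_t\rangle-\pi\Omega_t$.

A play is *legal* if $q_1=\mathbf 1$, every chosen move has maximum score, and there are *surplus* vectors $u_t\ge0$, with $u_0=0$, such that
$$
\|u_t-u_{t-1}-w_t\|_\infty\le2^{-B},\qquad q_t(i)=0\ \text{ whenever }u_{t-1}(i)>0 .
$$
Thus only coordinates without surplus can advance.

**Lemma B.1.** *There is a legal play with at least $T/(16H)$ purchases.*

### B.2 Proof of Lemma B.1

**Weights.** We have $\sum_{s\le t}\beta_s/\Pi_s=1/\Pi_t-1$ and $\Pi_t\le1/2$. Hence $\beta_t/e\le W_t/\Lambda_t\le2e\beta_t$. Regularity then gives
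$$
\beta/3\le W_t/\Lambda_t\le11\beta\qquad\text{for }t_0:=\lceil T/2\rceil\le t\le T. \tag{1}
$$
In this range $W_{t+1}\le40W_t$, and $W_s\ge W_t/33$ for $s\ge t$. Also, $\ln\Omega_t$ increases by between $\beta/3$ and $12\beta$ per step.

Since $\beta_s\ge1/(s+1)$, we have $\Pi_1/\Pi_t\ge(t+1)/2$, so $\Lambda_t\ge tW_1/6$. In particular $\Omega_{t_0}\ge W_1$.

**The play.** Unless stated otherwise, $q_t=0$, the move is idle, and $u_t=u_{t-1}+w_t$. We write $D(i)$ for the current position of coordinate $i$. To *advance* a coordinate is to use $q_t(i)=1$ until it reaches its target, with a smaller value at the last step if necessary.

After step 1 all positions equal $W_1$. Up to time $t_0$, purchase $e_0$ whenever $W_1>\Omega_t$. Coordinate 0 plays no further role. Put $Y_j=\gamma^j\Omega_{t_0}$, and advance coordinates $1,\dots,m$ together to $Y_0$. By (1), this takes at most $1+3\alpha/\beta\le T/20$ steps.

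Now play rounds $j=1,2,\dots$ until time runs out. Round $j$ starts with $D(1)=Y_{j-1}$, which is at most the threshold, and with no surplus on coordinate 1. It has two parts.

*Purchase phase.* At step $t$, move $D(1)$ to $Y_j$ if $Y_j-D(1)\le W_t$. Otherwise move it to $\min\{D(1)+W_t,\Omega_t\}$. From the step of arrival at $Y_j$ onward, purchase $e_1$ as long as $\Omega_t<Y_j$. The first step from arrival onward with $\Omega_t\ge Y_j$ is idle and ends the phase.

*Carries.* For each $\ell\in\{1,\dots,m-1\}$ with $J_\ell\mid j$, in increasing order, perform *carry $\ell$*. At its start, $D(\ell)=Y_j$ and $D(\ell+1)=Y_{j-J_\ell}$.

1. Empty coordinate $\ell+1$ into $\ell$ by down transfers.
2. Advance coordinate $\ell+1$ to $Y_j$.
3. Empty coordinate $\ell$ into $\ell+1$ by up transfers.

Emptying a surplus $s$ takes at most $s+B+1$ steps. Use $\lfloor s\rfloor$ transfers with $\lambda=1$, and then the first $B$ binary digits of the fractional part. Transfer the remainder during one idle step, using the tolerance $2^{-B}$ allowed for $u_t$.

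**Legality.** Only empty coordinates advance. At all times
$$
D(\ell+1)\le D(\ell)\le\gamma^{J_\ell}D(\ell+1)\qquad(1\le\ell<m).
$$
So every transfer has score at most zero, and the transfers we use have score exactly zero. We purchase precisely when some purchase has positive score, and we then use a best one. The play is therefore legal.

**Surplus bounds.** On arrival at step $t$ we have $Y_j\le\Omega_{t-1}+W_t$. The threshold then rises by at least $\alpha W_t/33$ per step. So each round has at most $A=1+33/\alpha$ purchases.

We claim that each emptying in carry $\ell$ involves surplus at most $2AK^\ell$. Suppose first that $\ell\le m-2$. Coordinates $1,\dots,\ell+1$ are empty initially and after each carry $\ell+1$, which occurs every $K^\ell$ rounds. Transfers among these coordinates never increase their total surplus, so the claim follows.

For $\ell=m-1$, consider $\sum_{i\ge1}u(i)D(i)$. Advances and zero-score transfers preserve this quantity, and a purchase in round $j$ adds $Y_j$. The surplus moved up in round $j$ is thus at most
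$$
A\sum_{j'\le j}Y_{j'}/Y_j\le A\Big(1+\frac1{H\beta}\Big)\le2AK^{m-1}.
$$
The surplus emptied by the down transfers is what the previous carry $m-1$ moved up. This proves the claim.

**Counting steps.** If round $j$ begins, then $Y_{j-1}\le\Omega_T$. So at most $7T/H$ rounds begin. During round $j$ we have $W_t\ge\beta Y_j/(6\alpha)$, while $Y_j-Y_{j-J}\le JH\beta Y_j$. Advancing from $Y_{j-J}$ to $Y_j$ therefore takes at most $1+6\alpha JH$ steps. For large $C_1$, all carries together take at most
$$
\sum_{\ell=1}^{m-1}\frac{7T}{HJ_\ell}\big(4AK^\ell+2B+3+6\alpha J_\ell H\big)\le7Tm\Big(\frac{4AK+2B+3}H+6\alpha\Big)\le\frac T{20}
$$
steps.

Every purchase phase lasts at most $4H$ steps. The threshold passes $Y_j$ within $3H+1$ steps, and after that coordinate 1 advances at full speed.

Within a phase, once $D(1)$ meets the threshold, it follows the threshold until the arrival step $t$. If it met the threshold by step $t-2$, then failure to arrive at step $t-1$ gives
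$$
Y_j>\Omega_{t-2}+W_{t-1}\ge\Omega_{t-2}+\alpha(W_{t-1}+W_t)=\Omega_t,
$$
so a purchase occurs. A completed phase without a purchase therefore runs at full speed except in its last two steps, and lasts at most $3+6\alpha H$ steps. Such phases take at most $T/20$ steps in total.

From the $T-t_0$ available steps, subtract the initial advance, the carries, these phases, and at most one unfinished phase. At least $T/4$ steps remain, all in phases that contain a purchase. There are at least $T/(16H)$ such phases. ∎

## C The Hard Instance

This appendix proves Theorem 3.1.

### C.1 Embedding the game

Identify $\nu=m+1$ of the samples with the coordinates of the game. The other samples form the bulk, on which we set $w(i)=u_t(i)=0$.

A *decoy type* is a pair $\tau=(a,c)$ of a move $a=(w,\pi)$ and a *label* $c\in\{0,\dots,L-1\}$. There are $N=O(mBL)$ decoy types. Define
$$
z_{\tau,i}=1+\frac{w(i)}2-\frac{\alpha\pi}{2n}\in[0,2],\qquad \delta_0=\frac\alpha{32nH},\qquad k=\Big\lceil\frac{20N}{\delta_0}\Big\rceil .
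$$
The ground set contains $k$ copies $(r,\tau)$ of each decoy type and a set $O$ of $k$ copies of one further type. Thus $|V|=k(N+1)$. A vector in $\mathbb R^V$ is *symmetric* if it is constant on the copies of each type. Let
$$
f_i^\circ(S)=1-\Big(1-\frac{|S\cap O|}k\Big)\prod_{r=1}^k\Big(1-\frac1k\sum_{\tau:(r,\tau)\in S\setminus O}z_{\tau,i}\Big).
$$
The factors are nonnegative, nonincreasing affine functions of disjoint sets of variables. So $f_i^\circ$ is monotone and submodular with values in $[0,1]$, and the same formula gives its multilinear extension $F_i^\circ$. Also $f_i^\circ(\emptyset)=0$ and $f_i^\circ(O)=1$.

**The intended run.** Given a play, let $\tau_t=(a_t,c_t)$, where $2^{c_t}$ is the largest power of two dividing $t$. Let $v^t$ indicate the $k$ copies of $\tau_t$, and put
$$
x^t=\frac1T\sum_{s\le t}v^s,\qquad X_i^t=\frac1T\sum_{s\le t}z_{\tau_s,i},\qquad \phi(X)=1-(1-X/k)^k .
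$$
At $x^t$ we have
$$
F_i^\circ=\phi(X_i^t),\qquad \partial_{(r,\tau)}F_i^\circ=\frac{z_{\tau,i}\,\phi'(X_i^t)}k,\qquad \partial_oF_i^\circ=\frac{1-\phi(X_i^t)}k\quad(o\in O). \tag{2}
$$
Write $X^t\in[0,1]$ for the common value of $X_i^t$ on the bulk. We use the play from Lemma B.1 with $\xi_t=\phi'(X^{t-1})$. This lies in $[1/e,1]$ and depends only on earlier steps. The number of purchases gives
$$
X^T\le1-\delta_0 . \tag{3}
$$

Let $p^1$ be uniform. For $t\ge2$, give each game coordinate $i$ the weight $p_i^t=q_t(i)/n$. Distribute the remaining mass over the bulk so that $\|np^t-\mathbf 1\|_2^2=2\rho$. This is possible by continuity. An even distribution gives at most $\nu+\nu^2/(n-\nu)\le2\rho$. Concentrating the mass on one sample gives at least $(n-\nu)(n-\nu-1)\ge\rho(\rho-1)\ge2\rho$, because $\nu\le n/2$.

**Ideal data.** Put $\eta=2^{-B}$. Let $Z_i^t$ and $\bar g_i^t$ be the value and gradient in (2) with $X_i^t$ replaced by $X^t+u_t(i)/(2T)$. By legality, these two arguments differ by at most $\eta$. Since $\phi$ and $\phi'$ are 1-Lipschitz on $[0,k]$, every entry of the ideal data is within $\eta$ of the true one.

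The vector $p^t$ is supported on samples with $u_{t-1}(i)=0$. These have the smallest ideal value, so $p^t$ minimizes $\langle p,Z^{t-1}\rangle$.

Let $\bar d^t\ge0$ be the momentum vector formed from the gradients $\sum_ip_i^s\bar g_i^{s-1}$, $s\le t$. For a decoy with move $(w,\pi)$ we have $\langle p^s,z_\tau\rangle=1+(\langle q_s,w\rangle-\alpha\pi)/(2n)$. Using also $1-\phi\le\phi'$, we obtain
$$
\bar d^t_{(r,\tau)}=\frac{\Pi_t}k\Big(\Lambda_t+\frac{\langle w,D_t\rangle-\pi\Omega_t}{2n}\Big),\qquad \bar d_o^t\le\frac{\Pi_t\Lambda_t}k .
$$
The move $a_t$ has maximum score, and this score is nonnegative. Hence $v^t$ maximizes $\langle\bar d^t,v\rangle$ over $\mathcal X$.

### C.2 Interpolation along the run

**Lemma C.1.** *For $0\le t<T$, let $y_t$ be a number and $\chi_t$ a symmetric vector. Suppose $y_0=0$ and all entries are at most $\theta$ in absolute value. Then there is a set function $\psi$, with $\psi(\emptyset)=0$ and $|\psi|\le\theta(T|V|)^{4L}$, whose multilinear extension has value $y_t$ and gradient $\chi_t$ at every $x^t$.*

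*Proof.* Describe a symmetric vector by one coordinate $s_\tau$ per type, and let $s^t$ describe $x^t$. Exactly $\lfloor t/2^c\rfloor$ of the first $t$ steps have label at least $c$. So the linear function
$$
b_c(s)=T\sum_{\operatorname{label}(\tau)=c}s_\tau-T\sum_{\operatorname{label}(\tau)>c}s_\tau
$$
satisfies $b_c(s^t)=\lfloor t/2^c\rfloor-2\lfloor t/2^{c+1}\rfloor$. This is binary digit $c$ of $t$.

Let $I_t$ be the product over $c<L$ of $b_c$ or $1-b_c$, according as digit $c$ of $t$ is 1 or 0. Then $I_t(s^t)=1$, and $I_t$ vanishes at all other iterates. The polynomial
$$
\Phi(s)=\sum_{t<T}I_t(s)^2\Big(y_t+\big\langle k\chi_t-2y_t\nabla I_t(s^t),\,s-s^t\big\rangle\Big)
$$
has value $y_t$ and gradient $k\chi_t$ at $s^t$. Its degree is at most $2L+1\le k$.

Put $\Xi=(T|V|)^L$. The absolute values of the coefficients of $I_t$ sum to at most $\Xi$. Those of $\Phi$ therefore sum to at most
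$$
T\,\Xi^2\,\theta\big(1+2(N+1)(k+2L\Xi)\big)\le\theta\,\Xi^4 .
$$

In each monomial, replace $s_\tau^j$ by the average of all products of $j$ distinct variables among the $k$ copies of $\tau$. The result is multilinear, is bounded by $\theta\Xi^4$ on the cube, and agrees with $\Phi$ on symmetric vectors. By symmetry and the chain rule, its partial derivatives there are $1/k$ times those of $\Phi$. Let $\psi$ be its restriction to $\{0,1\}^V$. ∎

### C.3 Making the run unique

Put $v^0=0$. By Lemma C.1, we can choose $\psi_i$ so that the multilinear extension of $f_i^\circ+\psi_i$ has the following data at $x^{t-1}$, for $1\le t\le T$:

- value $Z_i^{t-1}-\eta p_i^t$ if $t\ge2$, and value $0$ if $t=1$;
- gradient $\bar g_i^{t-1}+\eta\big(v^t-(1-\beta_t)v^{t-1}\big)/\beta_t$.

The required corrections are at most $(T+2)\eta$ in every entry. Put $\omega=1/(3k|V|^2)$. We have $T|V|\le(2^LB)^{O(1)}$, with an exponent independent of $C_2$. Since $B=C_2L^2$, a large $C_2$ ensures
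$$
|\psi_i|\le(T+2)\,2^{-B}(T|V|)^{4L}\le\omega/4 .
$$

To restore submodularity, define
$$
\varrho(S)=3|V||S|-\sum_{\{j,j'\}\subseteq S}c_{jj'},
$$
where $c_{jj'}=k/(k-1)$ for distinct items of the same type and $c_{jj'}=1$ for items of different types. Its marginal gains are at least 1, and its second differences are at most $-1$. At a symmetric $x$, every partial derivative of its multilinear extension equals $3|V|-\|x\|_1$.

The final instance is
$$
f_i=f_i^\circ+\omega\varrho+\psi_i .
$$
The added function $\omega\varrho+\psi_i$ is normalized, monotone and submodular, with values in $[0,2/k]$. Hence each $f_i$ is monotone and submodular, takes values in $[0,2]$, and has singleton values at most $4/k$.

We show by induction that MFW follows the intended run. For $t\ge2$, the adversary minimizes $\langle p,Z^{t-1}\rangle-\eta\langle p,p^t\rangle$ plus a constant. The vector $p^t$ minimizes the first term. It has the largest Euclidean norm in $\mathcal P$, so it uniquely minimizes the second.

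The gradient corrections telescope in the momentum recursion, giving
$$
d^t=\bar d^t+\eta v^t+\lambda_t\mathbf 1\qquad\text{for some }\lambda_t\ge0 .
$$
The vector $v^t$ maximizes the inner product with each of the three terms over $\mathcal X$, and it does so uniquely for the second. This completes the induction.

### C.4 The value of the output

The set $O$ shows that $\mathrm{OPT}\ge1$. The uniform distribution on the bulk lies in $\mathcal P$, so it suffices to bound the value of a bulk sample $i$.

If $0\le s_r\le N/k$ and $s=\sum_rs_r\le1$, then
$$
1-\prod_r(1-s_r)\le1-e^{-s-\sum_rs_r^2}\le1-e^{-s}+N/k .
$$
This applies to $F_i^\circ(x^T)$ with $s_r=X^T/k$. Since $z_{\tau,i}\le1$ on the bulk, it also applies to $f_i^\circ(S)$ for every feasible $S$ disjoint from $O$. A random feasible set with marginals $x^T$ avoids $O$ and has $\mathbb Es=X^T$. By Jensen's inequality and (3), both $F_i(x^T)$ and $\mathbb Ef_i(S)$ are at most
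$$
1-e^{-1+\delta_0}+\frac{N+2}k\le1-\frac1e-\frac{\delta_0}4 .
$$
Finally, $\delta_0=\Theta\big(\beta^{1/m}/(nm^3L^2)\big)$ and $|V|=O(N^2/\delta_0)=O(m^2L^6/\delta_0)$. Theorem 3.1 follows. ∎

## D Unconditional Convergence of MFW

### D.1 Induction on discarded samples

**Lemma D.1.** *Let $Q\ge2$ and $M\ge1$ be integers. Put $\zeta=1/Q$ and $L_j=QM(\kappa Q^6)^j$. On an interval of integers of length $L_{\nu+1}$, suppose that $U_t-U_{t-1}=a_t\in[0,1]^n$, that $p^t$ minimizes $\langle p,U_{t-1}\rangle$ over $\mathcal P$, and that $P_t-P_{t-1}=p^t$. Suppose that real numbers $\sigma_t$ satisfy*
$$
\sigma_y\ge\sigma_t+\langle a_t,P_y-P_t\rangle-\zeta(|y-t|+M)\qquad\text{for all }y,t. \tag{4}
$$
*Then $\Psi_t=\sigma_t-h(U_t)$ rises by at most $O((\nu+1)\zeta)L_{\nu+1}$ across the interval.*

*Proof.* Using (4) in both directions gives $|\sigma_y-\sigma_t|\le2|y-t|+M$. Also, $h(U_t)$ is nondecreasing. This yields a *crude bound*: for $\ell\ge M$, the potential $\Psi$ rises by $O(\ell)$ on any interval of length at most $\ell$.

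A sample $i$ is *used* on $[s,t]$ if $p_i^r>0$ for some $s<r\le t$. We prove the following by induction on $j$, for an absolute constant $C_0$:

> On any subinterval $I$ of length $L_j$ with at least $\nu+1-j$ unused samples, $\Psi$ rises by at most $C_0j\zeta L_j$.

For $j=0$ there is no such interval, by Fact 2.1. The case $j=\nu+1$ is the lemma.

Let $j\ge1$, and let $A$ be the set of samples used on $I$. Put $\lambda=C_0(j-1)\zeta$ and $R=\kappa QL_{j-1}$. The implicit constants below do not depend on $C_0$. Call a time $t$ *flat* if
$$
U_t(i)-\min_{i'}U_t(i')\le2R\qquad\text{for all }i\in A .
$$
Some vector of $\mathcal P$ is supported on $A$, so at a flat time $|U_t(i)-h(U_t)|\le2R$ for all $i\in A$.

Divide $I$ into $Q^2$ *long* intervals of length $\ell_2=Q^3R$. Divide these into *short* intervals of length $\ell_1=Q^2R$, and those into *blocks* of length $L_{j-1}$.

**Blocks containing a time that is not flat.** We claim that $\Psi$ rises by at most $(\lambda+O(\zeta))L_{j-1}$ on such a block $[u,u']$. If some sample of $A$ is unused on the block, this is the induction hypothesis.

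Otherwise, take a sample of $A$ that exceeds the minimum by more than $2R$ at some time in the block. It exceeds the minimum by at least $R$ throughout the block, and it has positive weight in some vector $p$ played there. By Lemma 2.1, every minimizer for any of $U_u,\dots,U_{u'}$ is within $2\zeta$ of $p$ in $\ell_1$ norm. Taking $y=t-M$ in (4) gives
$$
\sigma_t-\sigma_{t-M}\le M(\langle a_t,p\rangle+4\zeta)\qquad(u+M<t\le u').
$$
Sum over $t$, divide by $M$, and use $M\le\zeta L_{j-1}$. This gives
$$
\sigma_{u'}-\sigma_u\le\langle p,U_{u'}-U_u\rangle+O(\zeta)L_{j-1}.
$$
A minimizer $p'$ for $U_{u'}$ satisfies $h(U_{u'})-h(U_u)\ge\langle p',U_{u'}-U_u\rangle$. The claim follows.

**Pairs of flat times.** For flat times $s<t$ with $t-s\ge QR$, put
$$
\mu(s,t)=\frac{h(U_t)-h(U_s)}{t-s}\in[0,1].
$$
Then every $y\in I$ satisfies
$$
\sigma_y\ge\sigma_t+\mu(s,t)(y-t)-O(\zeta|y-t|)-O(t-s). \tag{5}
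$$
To see this, apply (4) at each $r\in(s,t]$. Replace $\sigma_r,P_r$ by $\sigma_t,P_t$ at a cost of $O(t-s)$, and average over $r$. On each coordinate in $A$, the average of the $a_r$ is within $4\zeta$ of $\mu(s,t)$. The vector $P_y-P_t$ is supported on $A$, has entries of one sign, and sums to $y-t$. This proves (5).

**Short and long intervals.** A short interval is *rich* if it contains two flat times at least $QR$ apart. In any other short interval, the entirely flat blocks have total length at most $QR=\zeta\ell_1$. So $\Psi$ rises on it by at most $(\lambda+O(\zeta))\ell_1$. By the crude bound, $\Psi$ then rises by at most $(\lambda+O(\zeta))\ell_2$ on any long interval containing at most two rich intervals.

Consider a long interval containing at least three. Choose a flat time $s$ in its first rich interval. Choose flat times $s'<t$, at least $QR$ apart, in its last. Put $\mu=\mu(s,t)$ and $\mu'=\mu(s',t)$. Inequality (5) for $(s',t)$, with $y=s$, gives
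$$
\Psi_t-\Psi_s\le(\mu'-\mu)(t-s)+O(\zeta)\ell_2 .
$$
The rest of the long interval consists of short intervals that are not rich and two pieces of length at most $\ell_1$. The total rise on it is therefore at most
$$
\big(\lambda+O(\zeta)+(\mu'-\mu)_+\big)\ell_2 .
$$

**Summing the slope differences.** Take two such long intervals whose indices differ by at least $Q$, and mark the data of the later one by tildes. Then $\ell_2=O(\zeta)(\tilde t-t)$. Apply (5) to $(s',t)$ with $y=\tilde t$, and to $(\tilde s,\tilde t)$ with $y=t$. This gives
$$
\mu'-O(\zeta)\le\frac{\sigma_{\tilde t}-\sigma_t}{\tilde t-t}\le\tilde\mu+O(\zeta).
$$
Group the long intervals by index modulo $Q$. Each group has $Q$ members. Within a group, the sum of $\mu'-\mu$ over the members with $\mu'>\mu$ telescopes to at most $1+Q\cdot O(\zeta)=O(1)$.

All the terms $(\mu'-\mu)_+\ell_2$ thus total $O(Q\ell_2)=O(\zeta)L_j$. The rise on $I$ is at most $(\lambda+O(\zeta))L_j$, which completes the induction for large $C_0$. ∎

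### D.2 Proof of Theorem 3.2

Rescale so that $kb=1$. Then $\mathrm{OPT}\le1$. Define
$$
U_t=T\,F(x^t),\qquad S_t=\langle d^t,v^t\rangle,\qquad \sigma_t=\frac{S_t}{\beta_t}+\sum_{r\le t}S_r,\qquad \Delta_t=\mathrm{OPT}-G(x^t).
$$
We have $a_t=U_t-U_{t-1}\in[0,1]^n$, $h(U_t)=TG(x^t)$ and $S_t\in[0,\kappa]$. The sequence $\Delta_t$ is nonincreasing.

**Noise.** The errors $e^r=\tilde g^r-g^r$ are martingale differences with entries bounded by $\kappa b$. The weights $\beta_r\Pi_t/\Pi_r$, for $r\le t$, sum to $1-\Pi_t$. They increase with $r$ because $1/\beta_{r+1}-1/\beta_r\le1$, so their squares sum to at most $\beta_t$.

Apply Azuma's inequality to each coordinate and take a union bound. With probability at least $1-1/T$, for all $s<t$ and all $v\in\mathcal X$,
$$
\Big|\sum_{s<r\le t}\beta_r\langle e^r,v\rangle\Big|\le\Gamma\beta_{s+1}\sqrt{t-s},\qquad
\Big|\sum_{r\le t}\frac{\beta_r\Pi_t}{\Pi_r}\langle e^r,v\rangle\Big|\le\Gamma\sqrt{\beta_t},
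$$
where $\Gamma=\Theta\big(\kappa\sqrt{\log(T|V|)}\big)$. We work on this event.

**A lower bound on $S_t$.** Monotonicity and submodularity give the standard inequality $\langle\nabla F_i(x),\mathbf 1_S\rangle\ge f_i(S)-F_i(x)$ [Calinescu et al., 2011]. Let $x^*$ be the marginal vector of an optimal distribution. Then $\langle g^r,x^*\rangle\ge\Delta_{r-1}\ge\Delta_t$ for $r\le t$. Hence
$$
S_t\ge\langle d^t,x^*\rangle\ge\Delta_t-\Pi_t-\Gamma\sqrt{\beta_t},\qquad\text{where }\Pi_t\le\frac1{t+1}. \tag{6}
$$

**Verifying (4).** Put $t_1=\lceil T^{3/4}\rceil$, and take $t,y\in[t_1,T]$ with $|y-t|\le T^{1/4}$. With the sum read as a signed sum when $y<t$,
$$
S_y\ge\langle d^y,v^t\rangle=S_t+\sum_{r=t+1}^y\beta_r\langle g^r+e^r-d^{r-1},v^t\rangle . \tag{7}
$$
The mixed partial derivatives of each $F_i$ lie in $[-b,0]$, and the hypothesis on $T$ gives $k\le\sqrt T$. Also $|\langle d^r-d^{r-1},v\rangle|\le\kappa\beta_r=O(\kappa T^{-1/2})$ for $v\in\mathcal X$. So, for each $r$ in the sum,
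$$
\langle g^r,v^t\rangle=\langle p^r,a_t\rangle+O(T^{-1/4}),\qquad \langle d^{r-1},v^t\rangle=S_r+O(\kappa T^{-1/4}).
$$
Moreover, $\beta_r/\beta_y=1+O(T^{-1/2})$ and $|1/\beta_y-1/\beta_t|=O(T^{-1/4}|y-t|)$. Dividing (7) by $\beta_y$ now gives
$$
\sigma_y\ge\sigma_t+\langle a_t,P_y-P_t\rangle-O(\Gamma)\sqrt{|y-t|},
$$
where $P_t=\sum_{r\le t}p^r$. This implies (4) with $M=O(\Gamma^2Q^2)$.

**Conclusion.** Choose $Q=\lceil C'(\nu+1)/\epsilon\rceil$ for a large constant $C'$. Since $\nu\le2\rho$, the hypothesis on $T$ ensures $L_{\nu+1}\le T^{1/4}$ when $C$ is large.

For $s\ge t_1$, cut $[s,T]$ into intervals of length $L_{\nu+1}$ and one remainder. Lemma D.1 and the crude bound give $\Psi_T-\Psi_s\le\epsilon T/10+O(T^{1/4})$. Substitute the definition of $\Psi$, and use (6) and $S_s/\beta_s=O(\kappa T^{2/3})$. We obtain
$$
\Delta_s\ge\Delta_T-\frac\epsilon4+\frac1T\sum_{r=s+1}^T\Delta_r\qquad(t_1\le s\le T).
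$$
Backward induction on $s$ gives $\Delta_s\ge(\Delta_T-\epsilon/4)(1+1/T)^{T-s}$. Since $\Delta_{t_1}\le\mathrm{OPT}\le1$,
$$
\Delta_T\le\frac{\mathrm{OPT}}e+\frac\epsilon4+O(T^{-1/4})\le\frac{\mathrm{OPT}}e+\frac\epsilon2 .
$$
The exceptional event costs at most $1/T\le\epsilon/2$ in expectation. Undoing the rescaling proves the theorem. ∎
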